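# On the Optimal Depth of Higher-order Graph Neural Networks for Signed Packing Linear Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph neural networks (GNNs) of polylogarithmic depth and constant width can approximately solve packing and covering linear programs (LPs), whose coefficients are nonnegative. How deep a GNN must be for other LPs is much less understood, especially when it may use global attention or features on tuples of nodes. In this work, we determine the optimal depth exponent for the signed version of packing, $\max\{\boldsymbol c^T\boldsymbol x \mid -\mathbf 1\le \boldsymbol{Ax}\le \mathbf 1\}$. We prove that, for every fixed order $k$ and every $\delta>0$, an order-$k$ GNN without node identifiers or random features needs depth $\Omega(m^{1/3-\delta})$ to reach any constant approximation ratio on $m$ variables. The bound is unconditional and allows unlimited width. The hard instances have polynomially many constraints and polynomial condition number, with degrees depending on $k$ and $\delta$. Conversely, a constant-width GNN of order two, using exact real arithmetic, attains depth $m^{1/3}$ up to logarithmic factors. The optimal exponent is therefore $1/3$ at every order $k\ge2$. For ordinary packing and covering LPs, the same construction shows that GNNs of any fixed order need depth $\Omega(1/\epsilon)$ for a $(1+\epsilon)$-approximation.

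## 1 Introduction

Graph neural networks are a standard model in learning to optimize. An LP can be stored as a bipartite graph of variables and constraints, and a GNN on this graph respects the fact that neither has a preferred order.

The theory of this approach has moved from expressiveness to size. Chen et al. [4] showed that sufficiently large GNNs can approximate the solution mapping of LPs. Qian et al. [24] obtained networks of polynomial depth by simulating interior point methods. Li et al. [18] then showed that polylogarithmic depth and constant width suffice for packing and covering LPs. They asked whether these networks can be made smaller, and how small a GNN can be for general LPs.

The usual lower bounds rest on locality: a message crosses one edge per layer. This obstacle disappears when the architecture changes. A GNN with features on pairs of nodes can multiply matrices, so it can follow a long path or solve a linear system in logarithmically many layers. Features on larger tuples give still more power. This leads to the following question:

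*How many layers does an LP require when the GNN may be global, of higher order, and arbitrarily wide?*

### 1.1 Our contribution

We answer this question, up to an arbitrarily small error in the exponent, for the signed analogue of packing LPs (Theorems 2 and 5).

**Signed packing and covering LPs.** Let $\boldsymbol A\in\mathbb R^{n\times m}$ have full column rank and condition number at most $\kappa$, and let $\boldsymbol c\neq\mathbf 0$. A *signed packing LP* and its dual *signed covering LP* are

$$\max\{\boldsymbol c^T\boldsymbol x\mid \|\boldsymbol{Ax}\|_\infty\le1\}\qquad\text{and}\qquad\min\{\|\boldsymbol y\|_1\mid \boldsymbol A^T\boldsymbol y=\boldsymbol c\}.\tag{1}$$

They have a common optimum $\mathrm{OPT}>0$. A solution is *$\alpha$-approximate* if it is feasible and its value is within a factor $\alpha$ of OPT. This pair captures $\ell_\infty$ regression, $\ell_1$ regression, basis pursuit, and undirected maximum flow.

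**Our results.** Our GNNs are deterministic and receive no node identifiers. Section 2 defines their order. Fix an order $k$ and $\delta>0$.

- An order-$k$ GNN of any width that $\alpha$-approximates either LP in (1) needs depth $\Omega((m/\alpha^2)^{1/3}m^{-\delta})$. This holds on instances with $n,\kappa\le m^C$, where $C$ depends on $k$ and $\delta$ (Theorem 5).
- For $\alpha\ge2$, a constant-width GNN of order two with exact real arithmetic $\alpha$-approximates signed packing LPs in depth $O((1+m/\alpha^2)^{1/3}\log n\log(n\kappa))$ (Theorem 2).
- An order-$k$ GNN needs depth $\Omega(1/\epsilon)$ to $(1+\epsilon)$-approximate ordinary packing or covering LPs, already on $0/1$ matrices of size $\mathrm{poly}(1/\epsilon)$ (Theorem 6).

Thus, among depth bounds $m^a\,\mathrm{polylog}(n\kappa)$ for a constant ratio, the best exponent is $a=1/3$ at every order $k\ge2$. Order one needs depth $\Omega(m)$ (Remark 1). Passing to order two saves a polynomial factor, and no further increase in width or fixed order improves the exponent. In particular, the polylogarithmic depth of [18] does not extend to general LPs at any fixed order.

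The lower bound is the main contribution. It also shows that the exponent in the $\tilde O(m^{1/3})$ iteration bound for $\ell_\infty$ regression [15] is optimal among equivariant methods, in the sense of Remark 2.

### 1.2 Related works

Kuhn et al. [16] proved locality lower bounds for packing and covering, which Li et al. [18] transferred to message passing. Li et al. [19] used distributed algorithms to study constant-depth GNNs on structured LPs. Loukas [20] derived depth–width tradeoffs from communication bottlenecks. These lower bounds do not apply to GNNs with features on all pairs. Qian and Morris [25] studied the expressiveness of stronger architectures for semidefinite programs.

Higher-order GNNs are bounded by the Weisfeiler–Leman hierarchy [11, 21]. Building on Cai, Fürer and Immerman [2], papers [1, 10, 13] proved polynomial lower bounds on its number of rounds. Those bounds concern exact distinction of structures. The direct LP encoding of a gate, $x\ge x'+x''-1$, can double an error at each level, so it does not preserve a constant gap over polynomially many levels. We know of no earlier polynomial depth bound for constant-factor LP approximation at order two or higher.

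Christiano et al. [5] obtained a cube-root iteration count for flows by width reduction. Jambulapati et al. [15] solved $\ell_\infty$ regression with $\tilde O(m^{1/3}\epsilon^{-2/3})$ linear systems, and Ene et al. [9] gave a simpler reweighting method. Our upper bound adapts these algorithms. Nemirovski [23] and Carmon et al. [3] proved related lower bounds in oracle models. For ordinary packing and covering, Diakonikolas and Kornowski [8] showed that the deterministic matrix–vector complexity is $\tilde\Theta(1/\epsilon)$. An oracle model hides the input, whereas our networks read every entry of $\boldsymbol A$ in each layer.

Our construction uses several known ideas: parity gadgets [2], bijective games [14], small-bias fingerprints [22], local re-encoding of a state as in interactive proofs [12], and the inclusion–exclusion underlying sparse grids [26].

## 2 Reweighting algorithm for signed packing LPs

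We write $\boldsymbol a_i^T$ for the rows of $\boldsymbol A$ and assume $n\ge2$. For positive weights $\boldsymbol w$, let $\boldsymbol H(\boldsymbol w)=\sum_iw_i\boldsymbol a_i\boldsymbol a_i^T$. Given a parameter $\mu$, let $\mathrm{Inv}(\boldsymbol w)$ denote any symmetric matrix $\boldsymbol X$ that commutes with $\boldsymbol H(\boldsymbol w)$ and satisfies

$$(1-\xi)\boldsymbol H(\boldsymbol w)^{-1}\preceq\boldsymbol X\preceq\boldsymbol H(\boldsymbol w)^{-1},\qquad \xi=1/(4\mu).\tag{2}$$

**Algorithm for signed packing LPs.** The first stage of Algorithm 1 is the John ellipsoid iteration of Cohen et al. [6], with a floor on the weights. The second is width reduction [5, 9, 15], arranged so that no ties need to be broken.

> **Algorithm 1: Equivariant reweighted least squares**
>
> **Parameter:** $\epsilon\in(0,1]$, $\mu\ge(42/\epsilon)^{3/2}$, $\rho=\mu^{1/3}$, $B=1+2m/\mu$, $\tau=\lceil\log_2(2n)\rceil$, $K=\lceil85\rho\epsilon^{-2}\ln(Bn)\rceil$.
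>
> 1. Set $\omega_i^0:=1/n$ and $\omega_i^{t+1}:=\omega_i^t\,\boldsymbol a_i^T\mathrm{Inv}(\boldsymbol\omega^t)\boldsymbol a_i+1/n$. Let $\boldsymbol\omega$ be the average of $\boldsymbol\omega^0,\dots,\boldsymbol\omega^{\tau-1}$.
> 2. Set $\boldsymbol p:=\mathbf 1$ and $\boldsymbol z:=\mathbf 0$. Repeat $K$ times:
>    - $P:=\|\boldsymbol p\|_1$, $\ \boldsymbol w:=\boldsymbol p+(P/\mu)\boldsymbol\omega$, $\ \boldsymbol X:=\mathrm{Inv}(\boldsymbol w)$, $\ \boldsymbol x:=\boldsymbol{Xc}/(\boldsymbol c^T\boldsymbol{Xc})$.
>    - $\tilde E:=\boldsymbol x^T\boldsymbol H(\boldsymbol w)\boldsymbol x$ and $u_i:=|\boldsymbol a_i^T\boldsymbol x|\sqrt{P/\tilde E}$.
>    - *Progress step.* If all $u_i\le\rho$, set $\boldsymbol z:=\boldsymbol z+\boldsymbol x$ and $p_i:=p_i(1+\epsilon u_i/\rho)$.
>    - *Boosting step.* Otherwise, add total mass $P/\mu$ evenly to the $p_i$ with $u_i>\rho$.
>
> **Output:** $\boldsymbol z/\|\boldsymbol{Az}\|_\infty$.

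**Theorem 1.** *Algorithm 1 returns a $(1+\epsilon)^5\sqrt B$-approximate solution to the signed packing LP.*

**Connection to GNN.** The *nodes* of an instance are its variables and constraints. The *type* $\mathrm{tp}(\boldsymbol u)$ of a tuple of nodes records which entries are equal, which are variables, and all coefficients $c_j$ and $A_{ij}$ among them. An *order-$k$ GNN* stores a feature on every $k$-tuple. The initial feature $h^0(\boldsymbol u)$ is a function of $\mathrm{tp}(\boldsymbol u)$, and

$$h^{\ell+1}(\boldsymbol u)=F_\ell\Big(h^\ell(\boldsymbol u),\ \big\{\!\!\big\{\big(\mathrm{tp}(\boldsymbol u,w),h^\ell(\boldsymbol u[1\leftarrow w]),\dots,h^\ell(\boldsymbol u[k\leftarrow w])\big):w\text{ a node}\big\}\!\!\big\}\Big).\tag{3}$$

Here the braces denote a multiset, and $\boldsymbol u[i\leftarrow w]$ replaces the $i$-th entry by $w$. At depth $L\ge1$, the output at node $w$ is a function of $h^L(w,\dots,w)$. The *width* is the number of reals in a feature. All functions are arbitrary and may depend on $n$, $m$, the bound $\kappa$, and the target ratio.

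Order one includes message passing, virtual nodes, and global attention. Order two includes the matrix multiplication layers of [21]. In general, (3) is the most general layer based on the $k$-dimensional folklore Weisfeiler–Leman test.

Unrolling Algorithm 1 gives the following theorem. Theorems 1 and 2 are proved in Appendix A.

**Theorem 2.** *For $\alpha\ge2$, there is a constant-width order-two GNN of depth*
$$O\big((1+m/\alpha^2)^{1/3}\log n\,\log(n\kappa)\big)$$
*that $\alpha$-approximates every $n\times m$ signed packing LP with condition number at most $\kappa$. For ratio $1+\epsilon$ with $\epsilon\in(0,1]$, depth $O(m^{1/3}\epsilon^{-5/2}\log n\log(n\kappa/\epsilon))$ suffices. The layers use exact arithmetic, square roots, comparisons, and sum and max aggregation.*

**Remark 1.** *Order one needs depth $\Omega(m)$, by the usual path argument. Take variables $x_{t,\beta}$ for $0\le t\le R$ and $\beta\in\{0,1\}$, with $|x_{t,\beta}|\le1$ and $\alpha R|x_{t-1,\beta}-x_{t,\beta}|\le1$. The objective $x_{0,0}-x_{R,0}$ has optimum at most $1/\alpha$, while $x_{0,0}-x_{R,1}$ has optimum $2$. By induction on $\ell<R$, the identity matches layer-$\ell$ features at distance more than $\ell$ from the right end, and swapping $\beta$ matches them at distance more than $\ell$ from the left end. Every node is of one of these kinds, so the global multisets also agree. Hence the two outputs have the same objective value.*

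## 3 Design of hard signed LPs

The paths in Remark 1 carry one hidden bit. An order-two GNN compares their ends by repeated squaring, because a single node in the middle determines that bit. We use a larger hidden state, of which any $k+1$ nodes determine only a small part.

The LP carries the state through $R$ time steps as a fingerprint of random signs. A fingerprint of length $d$ has error about $d^{-1/2}$, and a gap of $\alpha$ tolerates error about $1/(\alpha R)$ per step. This suggests $d\approx(\alpha R)^2$ and $m\approx\alpha^2R^3$.

The difficulty is to renew the fingerprint through constraints that see little of the state. Splitting a step into $M$ partial tests costs a factor $\mathrm{poly}(M)$ in size, while plain averaging over them leaves error $1/M$. We use signed corrections to reduce this error to $M^{-D}$ for any constant $D$. Then $M$ can be an arbitrarily small power of $\alpha R$.

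**Parameters.** Fix integers $k,D\ge1$. Implicit constants in this section depend only on them. Put $s=4(k+1)$ and $N=s^{D+2}$. Let $T$ be the constant from Lemma 1 in Appendix B; it is a positive multiple of $D+2$. Let $M\ge2$, and let $R\le M^D$ be a positive multiple of $T$. Let $q$ be the least power of two with $q\ge M^{4D+4}$, and set

$$G=(\mathbb F_q^{s})^{\otimes(D+2)},\qquad \dim G=N.$$

The tensor factors are called *modes* and are indexed modulo $D+2$. A *state* is a linear functional $Z\in G^*$.

**Frames and tests.** A *gate at time $t$* is an invertible linear map of $G$ that acts only on modes $t$ and $t+1$. Divide the times $1,\dots,R$ into consecutive *epochs* of length $T$. For each epoch, independently choose a uniform element of $\mathrm{SL}(G)$, and use Lemma 1 to write it as the ordered product of gates $\gamma_t$ at the times of that epoch. All other gates are the identity. Define *frames* by $g_t=\mathrm{id}$ for $t\le0$ and $g_t=g_{t-1}\gamma_t$.

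For $1-D\le t\le R+D$ and $j\in[M]$, independently choose a uniform nonzero vector $a_{t,j}\in\mathbb F_q^s$. Let $G[t:a]$ be the subspace obtained from $G$ by replacing mode $t$ with the line through $a$. Put

$$U_{t,j}=g_t\,G[t:a_{t,j}],\qquad\dim U_{t,j}=N/s.$$

The gates $\gamma_{t+1},\dots,\gamma_{t+D}$ do not act on mode $t$. Hence

$$U_{t,j}=g_{t'}\,G[t:a_{t,j}]\qquad\text{for }t\le t'\le t+D.\tag{4}$$

A *test* is a pair $v=(t,j)$ with $1\le t\le R$. Its *time* is $t$ and its *space* is $U_v$.

**Wires.** A *shape* is a set $I\subset\mathbb Z$ with $|I|\ge2$, $\max I-\min I\le D$, $\max I\ge1$, and $\min I\le R$. For each shape $I$ and each $(j,j')\in[M]^2$, create $M^{2D}$ *wires* $e$, with tail $(\min I,j)$, head $(\max I,j')$, and sign $\sigma_e=(-1)^{|I|}$.

Independently for each wire, set $j_{\min I}=j$ and $j_{\max I}=j'$, choose the other $j_i$ uniformly in $[M]$, and choose

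$$\chi_e\ \text{ uniformly in }\ \bigcap_{i\in I}U_{i,j_i}.$$

The *bit* of $e$ in state $Z$ is $\beta_e(Z)=\mathrm{Tr}\,Z(\chi_e)$, where $\mathrm{Tr}:\mathbb F_q\to\mathbb F_2$ is the trace. It is additive in $Z$, and is determined by the restriction of $Z$ to the space of either end of $e$.

For a test $v$, let $\eta_{v,e}$ be $\sigma_e$ if $v$ is the head of $e$, $-\sigma_e$ if $v$ is its tail, and $0$ otherwise. The next theorem, proved in Appendix B, gives all the properties we need from the random choices.

**Theorem 3.** *There is a constant $C_0=C_0(k,D)\ge1$ such that, with positive probability, the following hold simultaneously.*

*(a) Every $\chi_e$ is nonzero.*

*(b) For every test $v$ and state $Z$,*
$$\Big|\sum_e\eta_{v,e}(-1)^{\beta_e(Z)}\Big|\le\theta:=C_0M^{D+1}.$$

*(c) For every epoch, if $S$ is spanned by the spaces of at most $k+1$ tests before it, and $S'$ by the spaces of at most $k+1$ tests after it, then $S\cap S'=\{0\}$.*

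Fix such an outcome. A wire is *entering* if its tail has time at most $0$, *exiting* if its head has time greater than $R$, and *inner* otherwise. No wire is both entering and exiting, since $R>D$. The signs of the shapes with given endpoints sum to zero unless the endpoints are consecutive. Therefore

$$\sum_{e\text{ entering}}\sigma_e=\Phi:=M^{2D+2}.\tag{5}$$

**The two LPs.** There is a variable $x_{e,\beta}$ for each wire $e$ and each $\beta\in\mathbb F_2$. The constraints are $|x_{e,\beta}|\le1$ and

$$\frac1\theta\Big|\sum_{e\text{ at }v}\eta_{v,e}\,x_{e,\beta_e(\zeta)}\Big|\le1\qquad\text{for every test }v\text{ and every }\zeta\in U_v^*.\tag{6}$$

For a state $Z$, define the objective

$$\boldsymbol c_Z^T\boldsymbol x=\sum_{e\text{ entering}}\sigma_ex_{e,0}-\sum_{e\text{ exiting}}\sigma_ex_{e,\beta_e(Z)}.$$

Add the sums in (6) with $\zeta=0$ over all $RM$ tests. The inner wires cancel, and $\boldsymbol c_0^T\boldsymbol x$ remains. So the optimum for $\boldsymbol c_0$ is at most $RM\theta$.

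On the other hand, $x^*_{e,\beta}=(-1)^\beta$ is feasible by Theorem 3(b), because every $\zeta$ extends to a state. By Theorem 3(a), each $(-1)^{\beta_e(Z)}$ has mean zero over uniform $Z$. By (5), some state $Z^*$ therefore has $\boldsymbol c_{Z^*}^T\boldsymbol x^*\ge\Phi$. Let $\mathcal P_0$ and $\mathcal P_1$ be the LPs with objectives $\boldsymbol c_0$ and $\boldsymbol c_{Z^*}$. We have shown

$$\frac{\mathrm{OPT}(\mathcal P_1)}{\mathrm{OPT}(\mathcal P_0)}\ge\frac{\Phi}{RM\theta}=\frac{M^D}{C_0R}.\tag{7}$$

Despite this gap, a shallow GNN treats the two LPs alike. The proof is in Appendix C.

**Theorem 4.** *Let $R=2(L+1)(k+1)T$. There is a bijection from the nodes of $\mathcal P_0$ to those of $\mathcal P_1$ that maps variables to variables, preserves objective coefficients, and preserves the outputs of every order-$k$ GNN of depth $L$.*

Combining these statements gives our main result.

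**Theorem 5.** *For every $k\ge1$ and $\delta\in(0,1)$, there is a constant $C$ with the following property. Let $\alpha\ge1$. Suppose an order-$k$ GNN of depth $L$ and any width $\alpha$-approximates every signed packing LP whose matrix has at most $m$ columns, at most $m^C$ rows, and condition number at most $m^C$. Then*

$$L\ge\frac1C\Big(\frac m{\alpha^2}\Big)^{1/3}m^{-\delta}.$$

*The same holds for signed covering LPs.*

*Proof.* Take $D=\lceil2/\delta\rceil$, $R=2(L+1)(k+1)T$, and $M=\lceil(2C_0\alpha R)^{1/D}\rceil$. Then $M\ge2$, $R\le M^D$, and the ratio (7) is at least $2\alpha$. There are at most $(R+D)2^D$ shapes, so the number $m'$ of variables satisfies

$$M^{2D+2}\le m'=O(RM^{2D+2})=O\big(\alpha^2L^3(\alpha L)^\delta\big).$$

There are $n'=m'+RMq^{N/s}=(m')^{O(1)}$ rows. The matrix contains the identity and has entries in $[-1,1]$, so its condition number is at most $\sqrt{n'm'}$. If the claimed bound fails for a sufficiently large $C$, then $\alpha L\le m$ and $m'\le m$. The GNN must therefore succeed on both $\mathcal P_0$ and $\mathcal P_1$.

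By Theorem 4, its outputs on them have the same objective value. For packing, this value is at most $\mathrm{OPT}(\mathcal P_0)$ and at least $\mathrm{OPT}(\mathcal P_1)/\alpha$. For covering, it is at least $\mathrm{OPT}(\mathcal P_1)$ and at most $\alpha\,\mathrm{OPT}(\mathcal P_0)$. Both contradict (7). □

**Remark 2.** *For $k\ge2$, allowing exact inversion of a matrix stored in pair features as a single layer does not change the exponent. With unlimited width, $O(\log n)$ ordinary layers compute all powers of the matrix up to its dimension, together with their traces. Newton's identities and the Cayley–Hamilton theorem then give the inverse [7]. Hence any method whose iterations consist of a bounded number of layers (3) and such inversions needs $\Omega(m^{1/3-\delta})$ iterations for a constant ratio. This covers reweighted least squares, Newton, and interior point iterations whenever their updates have this form.*

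## 4 Design of hard packing and covering LPs

We now return to the nonnegative LPs of [18], in the normal forms

$$\max\{\mathbf 1^T\boldsymbol x\mid\boldsymbol{Ax}\le\mathbf 1,\ \boldsymbol x\ge0\}\qquad\text{and}\qquad\min\{\mathbf 1^T\boldsymbol y\mid\boldsymbol A^T\boldsymbol y\ge\mathbf 1,\ \boldsymbol y\ge0\}.\tag{8}$$

**Removing the signs.** Use the construction in the proof of Theorem 5 with $\alpha=1$, so that $RM\theta\le\Phi/2$. Every test meets $d=2(2^D-1)M^{2D+1}$ wires. For $e$ at $v$, write $\eta_{v,e}=(-1)^{b_{v,e}}$. Take nonnegative variables $x_{e,\beta}$, subject only to

$$\sum_{e\text{ at }v}x_{e,\ \beta_e(\zeta)+b_{v,e}}\le\frac{d+\theta}2\qquad\text{for every test }v\text{ and every }\zeta\in U_v^*.\tag{9}$$

For a state $Z$, the objective is the sum of the following variables:

- both variables of each inner wire;
- $x_{e,b_{v,e}}$ for each entering wire $e$ with head $v$;
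- $x_{e,\beta_e(Z)+b_{v,e}}$ for each exiting wire $e$ with tail $v$.

**Theorem 6.** *For every $k\ge1$ and $\delta\in(0,1)$, there is a constant $C$ with the following property. Let $\epsilon\in(0,1)$. An order-$k$ GNN of any width that $(1+\epsilon)$-approximates the packing LP in (8), on all $0/1$ matrices with no zero column, at most $C\epsilon^{-3-\delta}$ columns, and at most $C\epsilon^{-C}$ rows, has depth at least $1/(C\epsilon)$. The same holds for the covering LP.*

*Proof.* For $Z=0$, the objective is the sum of the left sides of (9) with $\zeta=0$, because an inner wire has opposite signs at its ends. So the optimum is at most $(RMd+\Phi/2)/2$.

The point $x_{e,\beta}=(1+(-1)^\beta)/2$ is feasible by Theorem 3(b). For $Z=Z^*$, its value is $(RMd+\boldsymbol c_{Z^*}^T\boldsymbol x^*)/2\ge(RMd+\Phi)/2$. Since $RMd\le2^{D+1}R\Phi$, the ratio of the optima is at least

$$1+\frac1{2^{D+2}R+1}.$$

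If $L<1/(C\epsilon)$ with $C$ sufficiently large, this exceeds $1+\epsilon$, and the instances have the stated size.

Rescale all variables by a common factor so that the right sides equal one. The proof of Theorem 4 uses only Theorem 3(c) and properties (S1) and (S2) in Appendix C, which hold for these instances too. Finally, delete the variables with objective coefficient zero. This preserves the optimum and gives the form (8), with no zero column by Theorem 3(a). A GNN on the reduced instance can be simulated at the same depth on the full instance, since types identify the deleted nodes. Its two outputs thus have equal value, which gives the same contradiction as in Theorem 5. □

## 5 Conclusion

For constant-factor approximation of signed packing LPs, GNNs of every fixed order $k\ge2$ have optimal depth exponent $1/3$ in the number of variables, and constant width attains it. For nonnegative packing and covering LPs, no fixed order avoids depth $\Omega(1/\epsilon)$. These are worst-case bounds, and they rely on the absence of identifiers and random features. Three questions remain: (1) whether Theorem 5 holds with nearly linearly many constraints; (2) what the exponent is for high-accuracy LP solving, where interior point methods use $\tilde O(\sqrt m)$ iterations [17]; and (3) how much random features help at bounded width and precision.

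## A Proofs of Theorems 1 and 2

*Proof of Theorem 1.* **First stage.** Let $\ell_i(\boldsymbol w)=\boldsymbol a_i^T\boldsymbol H(\boldsymbol w)^{-1}\boldsymbol a_i$. The numbers $w_i\ell_i(\boldsymbol w)$ are the diagonal entries of a rank-$m$ orthogonal projection. Hence $1/n\le\omega_i^t\le2$ and $\|\boldsymbol\omega^t\|_1\le2m$.

By (2), $\omega_i^{t+1}\ge\omega_i^t\ell_i(\boldsymbol\omega^t)/2$. So the geometric mean of $\ell_i(\boldsymbol\omega^t)$ over $t<\tau$ is at most $2(2n)^{1/\tau}\le4$. For $\boldsymbol a_i\ne\mathbf 0$, the function

$$1/\ell_i(\boldsymbol w)=\min\{\boldsymbol x^T\boldsymbol H(\boldsymbol w)\boldsymbol x\mid\boldsymbol a_i^T\boldsymbol x=1\}$$

is concave in $\boldsymbol w$. Concavity and the AM–GM inequality give $\ell_i(\boldsymbol\omega)\le4$. Throughout the second stage, therefore,

$$\boldsymbol a_i\boldsymbol a_i^T\preceq4\boldsymbol H(\boldsymbol\omega)\preceq(4\mu/P)\boldsymbol H(\boldsymbol w).\tag{10}$$

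**Energy.** Put $\nu=1/\mathrm{OPT}=\min\{\|\boldsymbol{Ax}\|_\infty\mid\boldsymbol c^T\boldsymbol x=1\}$. Write $\boldsymbol H=\boldsymbol H(\boldsymbol w)$ and $\|\boldsymbol x\|_{\boldsymbol H}^2=\boldsymbol x^T\boldsymbol{Hx}$. Let $E=1/(\boldsymbol c^T\boldsymbol H^{-1}\boldsymbol c)$ be the minimum of $\|\boldsymbol x\|_{\boldsymbol H}^2$ subject to $\boldsymbol c^T\boldsymbol x=1$, attained at $\boldsymbol x^\circ$.

The weights never decrease, so neither does $E$. Since $\boldsymbol w\ge\mathbf 1$ and $\|\boldsymbol w\|_1\le BP$, we have $\nu^2\le E\le BP\nu^2$. Since $\boldsymbol{XHX}\preceq\boldsymbol X$, we also have $E\le\tilde E\le E/(1-\xi)$. Thus $\|\boldsymbol x-\boldsymbol x^\circ\|_{\boldsymbol H}^2=\tilde E-E\le\xi\tilde E$, and (10) gives

$$|\boldsymbol a_i^T(\boldsymbol x-\boldsymbol x^\circ)|\le\sqrt{\tilde E/P}.$$

**Boosting steps.** Every boosted row has $|\boldsymbol a_i^T\boldsymbol x^\circ|\ge(\rho/2)\sqrt{E/P}$. Let $\boldsymbol Q$ be the sum of the matrices $\boldsymbol a_i\boldsymbol a_i^T$ weighted by the added masses. Then $\|\boldsymbol x^\circ\|_{\boldsymbol Q}^2\ge E/(4\rho)$, and $\boldsymbol Q\preceq4\boldsymbol H$ by (10). For every $\boldsymbol y$ with $\boldsymbol c^T\boldsymbol y=0$,

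$$\|\boldsymbol x^\circ+\boldsymbol y\|^2_{\boldsymbol H+\boldsymbol Q}\ge E+\tfrac14\|\boldsymbol y\|_{\boldsymbol Q}^2+\|\boldsymbol x^\circ+\boldsymbol y\|_{\boldsymbol Q}^2\ge E+\tfrac15\|\boldsymbol x^\circ\|_{\boldsymbol Q}^2.$$

So a boosting step raises $\ln E$ by at least $1/(21\rho)$. It raises $\ln P$ by at most $\rho^{-3}$.

**Progress steps.** Since $\sum_ip_iu_i^2\le P$, Cauchy–Schwarz gives $\sum_ip_iu_i\le P$. So a progress step raises $\ln P$ by at most $\epsilon/\rho$.

Suppose there are $K_1$ progress steps and $K_2$ boosting steps. The bounds on $E$ give

$$\frac{K_2}{21\rho}\le\ln(Bn)+\frac{\epsilon K_1}\rho+\frac{K_2}{\rho^3}.$$

Put $K_0=\rho\epsilon^{-2}\ln(Bn)$. As $\rho^2\ge42/\epsilon$, we get $K_2\le84\epsilon\max\{K_0,K_1\}$. Since $K_1+K_2\ge85K_0$, it follows that $K_1\ge K_0$. At termination, therefore,

$$\ln P\le\ln n+\epsilon K_1/\rho+K_2/\rho^3\le(1+3\epsilon)\epsilon K_1/\rho.$$

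Each progress step raises $\ln p_i$ by at least $\epsilon u_i/((1+\epsilon)\rho)$, and $p_i\le P$. So the average of $u_i$ over progress steps is at most $(1+\epsilon)(1+3\epsilon)$. Finally, $\sqrt{\tilde E/P}\le(1+\epsilon)\nu\sqrt B$ in every step. Hence $\|\boldsymbol{Az}\|_\infty\le K_1(1+\epsilon)^5\nu\sqrt B$, while $\boldsymbol c^T\boldsymbol z=K_1$. □

*Proof of Theorem 2.* Compute Inv by the Newton–Schulz iteration

$$\boldsymbol X_0=\boldsymbol I/\mathrm{tr}\,\boldsymbol H,\qquad\boldsymbol X_{j+1}=2\boldsymbol X_j-\boldsymbol X_j\boldsymbol H\boldsymbol X_j.$$

Each $\boldsymbol X_j$ is a polynomial in $\boldsymbol H$, and $\boldsymbol I-\boldsymbol X_j\boldsymbol H=(\boldsymbol I-\boldsymbol H/\mathrm{tr}\,\boldsymbol H)^{2^j}$. The weights lie in $[1/n,2]$ in the first stage and in $[P/(\mu n),3P]$ in the second. So $\boldsymbol H$ has condition number at most $3\mu n\kappa^2$, and $O(\log(n\kappa\mu))$ iterations give (2).

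The algorithm keeps a constant number of matrices, vectors, and scalars. Store each in one channel on pairs of nodes, with vectors on the diagonal and scalars everywhere. A layer (3) computes a matrix product as $\sum_wh(u_1,w)h'(w,u_2)$. Products with the all-ones matrix give sums and broadcasts, and maxima are obtained in the same way with max aggregation. The remaining operations are entrywise. The width is thus constant, and the depth is $O(\mu^{1/3}\epsilon^{-2}\log n\log(n\kappa\mu))$.

For $\alpha\ge2$, take $\epsilon=1/20$ and $\mu=\max\{840^{3/2},8m/\alpha^2\}$. Then $B\le\alpha^2/2$, so $(1+\epsilon)^5\sqrt B\le\alpha$. For the second claim, take $\mu=\max\{(42/\epsilon)^{3/2},m/\epsilon\}$. The ratio is at most $(1+\epsilon)^6$, and we rescale $\epsilon$ by a constant. □

## B Proof of Theorem 3

We first justify the choice of gates.

**Lemma 1.** *There is a positive multiple $T$ of $D+2$, depending only on $s$ and $D$, such that every element of $\mathrm{SL}(G)$ is a product $\gamma_1\cdots\gamma_T$ in which $\gamma_t$ is a gate at time $t$.*

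*Proof.* Identity gates may be inserted. So it suffices to use a bounded number of maps, each acting on two consecutive modes.

In characteristic two, matrices with $P^2=Q^2=QP=0$ satisfy

$$\big((I+P)(I+Q)\big)^2=I+PQ.\tag{11}$$

Consider a space $V_1\otimes V_2\otimes V_3$ with $\dim V_2\ge3$. Using matrix units and distinct indices $b,b',b''$, take

$$P=\lambda E_{a'a}\otimes E_{b'b''}\otimes I,\qquad Q=I\otimes E_{b''b}\otimes E_{c'c}.$$

By (11), every transvection $I+\lambda E_{uv}$ whose indices $u,v$ have different middle coordinates is a product of four maps from $\mathrm{SL}(V_1\otimes V_2)\otimes I$ and $I\otimes\mathrm{SL}(V_2\otimes V_3)$. If $u\ne v$ have the same middle coordinate, choose $w$ with a different one and apply (11) to $\lambda E_{uw}$ and $E_{wv}$.

By Gaussian elimination, a matrix of determinant one is a product of such transvections, in a number bounded in terms of the dimension alone. Now induct on the number of consecutive modes, taking $V_1$ and $V_3$ to be the first and last. □

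For a subspace $S$, let $[S]_Z$ be $1$ if $Z$ vanishes on $S$, and $0$ otherwise. For a test $v$ at time $t$, let $J$ be either $\{t-D,\dots,t-1\}$ or $\{t+1,\dots,t+D\}$. For $\boldsymbol j\in[M]^J$, define

$$\Delta_{v,J,Z}(\boldsymbol j)=\sum_{I\subseteq J}(-1)^{|I|}\Big[U_v\cap\bigcap_{i\in I}U_{i,j_i}\Big]_Z.$$

The next lemma is the source of the error $M^{-D}$.

**Lemma 2.** *With probability at least $1-1/q$, for all $v,J,Z$, the function $\Delta_{v,J,Z}$ is nonzero on at most $(2N+4)^D$ tuples.*

*Proof.* Condition on the frames and fix $v,J,Z$. The times in $J\cup\{t\}$ give distinct modes. By (4), all the spaces involved are described in the single frame $g=g_{\max(J\cup\{t\})}$.

Fix $\boldsymbol j$ and $i\in J$, and condition on all random vectors except $a=a_{i,j_i}$. Pair each $I\not\ni i$ with $I\cup\{i\}$, and let $S$ be the intersection belonging to $I$. The two terms cancel unless $Z$ is nonzero on $S$ and zero on $S\cap U_{i,j_i}$.

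The space $g^{-1}S$ is a tensor product with the full space $\mathbb F_q^s$ in mode $i$. Intersecting with $U_{i,j_i}$ replaces this factor by the line through $a$. If $Z$ is nonzero on $S$, the vectors $a$ for which it then vanishes lie in a proper subspace of $\mathbb F_q^s$. Such a subspace has probability at most $1/q$. Hence

$$\Pr\big[\Delta_{v,J,Z}(\boldsymbol j)\ne0\ \big|\ \text{all vectors except }a_{i,j_i}\big]\le2^D/q.\tag{12}$$

Call a sequence of tuples *fresh* if each tuple has, in some coordinate, a value that no earlier tuple has in that coordinate. The vector indexed by this value does not affect the earlier tuples. By (12), the probability that $\Delta_{v,J,Z}$ is nonzero on all members of a given fresh sequence of length $r$ is at most $(2^D/q)^r$.

Take $r=2N+4$. There are $2RM\le q$ choices of $(v,J)$, $q^N$ states, and at most $M^{Dr}$ sequences. Since $2^DM^D\le\sqrt q$, the union of these events has probability at most $q^{N+1-r/2}=1/q$.

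Outside this union, a maximal fresh sequence in the support of $\Delta_{v,J,Z}$ has fewer than $r$ members. By maximality, the support uses fewer than $r$ values in each coordinate. □

*Proof of Theorem 3.* **(a)** There are at most $(R+D)2^DM^{2D+2}\le q$ wires. By (4), each $\chi_e$ is uniform in a space of dimension $s^{D+2-|I|}\ge s$. So some $\chi_e$ is zero with probability at most $q^{1-s}\le1/q$.

**(b)** Condition on frames and vectors that satisfy Lemma 2. If $\chi$ is uniform in a subspace $S$, then $\mathbb E(-1)^{\mathrm{Tr}Z(\chi)}=[S]_Z$.

Fix $Z$ and a test $v$ at time $t$, and let $J=\{t-D,\dots,t-1\}$. The wires with head $v$ have shapes $I\cup\{t\}$ with $\emptyset\ne I\subseteq J$. Each such shape gives $M^{2D+1}$ wires, divided equally among the $M$ tails. Therefore

$$\mathbb E\sum_{e\text{ with head }v}\sigma_e(-1)^{\beta_e(Z)}=M^{2D+1}\Big([U_v]_Z-\mathbb E_{\boldsymbol j}\,\Delta_{v,J,Z}(\boldsymbol j)\Big).$$

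The same identity holds for the wires with tail $v$, using $J=\{t+1,\dots,t+D\}$. On subtraction, the terms $[U_v]_Z$ cancel. Lemma 2 gives $|\mathbb E_{\boldsymbol j}\Delta_{v,J,Z}|\le2^D(2N+4)^DM^{-D}$. So the sum in (b) has expectation $O(M^{D+1})$ in absolute value.

This sum has at most $2^{D+1}M^{2D+1}$ independent terms in $\{-1,1\}$. By Hoeffding's inequality, it deviates from its expectation by more than $\lambda M^{D+1}$ with probability at most $2\exp(-\lambda^2M/2^{D+2})$. There are at most $q^{N+1}/2$ pairs $(v,Z)$, and $\ln q\le(4D+5)M$. Taking $\lambda^2=2^{D+2}(N+2)(4D+5)$ makes the total failure probability at most $1/q$. This determines $C_0$ in terms of $k$ and $D$ alone.

**(c)** Fix the epoch and the tests. Condition on everything that defines the spaces except the uniform element $h\in\mathrm{SL}(G)$ of this epoch. Then $S$ is fixed, and $S'=ghS''$ for a fixed invertible map $g$ and a fixed subspace $S''$. Both spaces have dimension at most $(k+1)N/s=N/4$.

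The map $h$ sends each nonzero vector to a uniform nonzero vector. So

$$\Pr[S\cap S'\ne\{0\}]\le\frac{(q^{N/4}-1)^2}{q^N-1}\le q^{-N/2}.$$

There are at most $R(RM+1)^{2k+2}\le q^{2k+3}$ choices of the epoch and tests. Since $N/2\ge2k+4$, property (c) fails with probability at most $1/q$.

Including Lemma 2, the total failure probability is at most $4/q<1$. □

## C Proof of Theorem 4

*Proof.* **Homes and shifts.** Give each node a *home* test. The constraint $(v,\zeta)$ has home $v$. For each wire, choose an end that is a test, and make it the home of both variables of the wire and of their bound constraints. The *time* and *space* of a node are those of its home.

For a state $Z$, define a permutation $\pi_Z$ of the nodes by

$$x_{e,\beta}\mapsto x_{e,\beta+\beta_e(Z)},\qquad(v,\zeta)\mapsto(v,\zeta+Z|_{U_v}),$$

with bound constraints following their variables. These maps have two properties.

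- **(S1)** The map $\pi_Z$ preserves homes, the set of variables, and all matrix entries. The image of a node depends only on the restriction of $Z$ to its space.
- **(S2)** A variable in $\mathcal P_0$ and its image in $\mathcal P_1$ have the same objective coefficient if its wire is inner, or if its wire is entering and $Z=0$ on its space, or if its wire is exiting and $Z=Z^*$ on its space.

Both follow from the additivity of $\beta_e$, for (6) and for (9) alike. Variables of entering wires have time at most $D$, and those of exiting wires have time greater than $R-D$.

Put $r_\ell=(\ell+1)(k+1)T$, so that $r_0\ge D$ and $r_L=R/2$. Call $Z$ *$\ell$-admissible* for a tuple if

- $Z=0$ on the space of every entry of time at most $r_\ell$, and
- $Z=Z^*$ on the space of every entry of time greater than $R-r_\ell$.

By (S1) and (S2), the shift by an admissible state preserves the type of the tuple.

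**Claim.** Write $h_0^\ell$ and $h_1^\ell$ for the features on $\mathcal P_0$ and $\mathcal P_1$. If $\ell\le L$ and $Z$ is $\ell$-admissible for a $k$-tuple $\boldsymbol u$, then

$$h_0^\ell(\boldsymbol u)=h_1^\ell(\pi_Z\boldsymbol u).$$

The case $\ell=0$ follows from the equality of types. Suppose the claim holds for some $\ell<L$, and let $Z$ be $(\ell+1)$-admissible for $\boldsymbol u$. For each test $v$, we construct a state $Z_v$ that agrees with $Z$ on the spaces of all entries of $\boldsymbol u$, and is $\ell$-admissible for $(\boldsymbol u,w)$ whenever $w$ has home $v$.

1. *The time of $v$ lies in $(r_\ell,R-r_\ell]$.* Take $Z_v=Z$.

2. *The time of $v$ is at most $r_\ell$.* The interval $(r_\ell,r_{\ell+1}]$ consists of $k+1$ epochs, so one of them contains the time of no entry of $\boldsymbol u$. Let $S$ be spanned by $U_v$ and the spaces of the entries before this epoch. Let $S'$ be spanned by the spaces of the entries after it. By Theorem 3(c), there is a linear functional $Z_v$ equal to $0$ on $S$ and to $Z$ on $S'$. The earlier entries have time at most $r_{\ell+1}$, so $Z$ also vanishes on their spaces.

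3. *The time of $v$ exceeds $R-r_\ell$.* Choose an epoch in $(R-r_{\ell+1},R-r_\ell]$ that contains the time of no entry. By Theorem 3(c), we can take $Z_v=Z$ on the spaces of the earlier entries, and $Z_v=Z^*$ on $U_v$ and the spaces of the later entries. On the spaces of the later entries, $Z$ already equals $Z^*$.

Define $f(w)=\pi_{Z_v}(w)$, where $v$ is the home of $w$. This map permutes the nodes of each home, so it is a bijection. Moreover,

$$(\pi_Z\boldsymbol u,f(w))=\pi_{Z_v}(\boldsymbol u,w).$$

Thus $(\boldsymbol u,w)$ and $(\pi_Z\boldsymbol u,f(w))$ have the same type. The induction hypothesis, applied with $Z_v$, gives

$$h_0^\ell(\boldsymbol u[i\leftarrow w])=h_1^\ell\big((\pi_Z\boldsymbol u)[i\leftarrow f(w)]\big)\qquad\text{for every }i.$$

So the two multisets in (3) are equal. The first arguments of $F_\ell$ are equal as well, because $Z$ is also $\ell$-admissible for $\boldsymbol u$. This proves the claim.

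**The bijection.** Map each node $w$ of time at most $R/2$ to itself, and each other node to $\pi_{Z^*}(w)$. This is a bijection by (S1). The state used, $0$ or $Z^*$, is $L$-admissible for $(w,\dots,w)$. The map therefore preserves the type of each node and, by the claim, its output. □
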